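# On the Exact Linear Minimax $L_1$ Risk in Non-parametric Regression over $L_1$ Sobolev Balls

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Wand (1990) found the exact asymptotic integrated mean absolute error of Gasser–Müller kernel estimators. We ask how small this error can be made, uniformly over bounded regression functions with $\int|m^{(p)}|\le L$. For an asymptotically equidistant design and independent, identically distributed errors with finite variance, we obtain for every $p$ the exact asymptotic minimax risk among all linear estimators. The constant is the one that governs estimation in the supremum norm. For $p=2$ the Bartlett kernel comes within 0.52% of it, and the kernel that attains it changes sign infinitely often. A non-linear combination of two kernel estimators does strictly better for every $p$. For $p=2$ and normal errors, the largest possible gain over linear estimators lies between 5% and 26%.

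*Key words:* Fuller's problem, integrated mean absolute error, kernel estimator, linear minimax risk, optimal recovery.

## 1. Introduction

Suppose that we observe

$$Y_i=m(t_i)+\varepsilon_i,\qquad i=1,\ldots,n,$$

where the $\varepsilon_i$ are independent and have a common law, not depending on $n$, with mean zero and variance $\sigma^2\in(0,\infty)$. The design is fixed, and there are points $0=s_0\le t_1\le s_1\le\cdots\le t_n\le s_n=1$ with

$$\max_i|n(s_i-s_{i-1})-1|\to0. \tag{1.1}$$

For an integer $p\ge1$, let $\mathcal K_p$ be the set of compactly supported Lipschitz functions $K$ with $\int K=1$ and $\int x^jK(x)\,dx=0$ for $1\le j<p$. Away from the boundary, the estimator of Gasser & Müller (1979) with window width $h$ is

$$m_n(t;h)=h^{-1}\sum_{i=1}^nY_i\int_{s_{i-1}}^{s_i}K\{(x-t)/h\}\,dx. \tag{1.2}$$

More generally, we call $\hat m$ *linear* if $\hat m(t)=w_0(t)+\sum_{i=1}^n w_i(t)Y_i$ for non-random integrable functions $w_i$. Local polynomials, splines and series estimators with non-random tuning are all linear. Our criterion is $\mathrm{IMAE}(\hat m)=\int_0^1E|\hat m(t)-m(t)|\,dt$.

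Wand (1990) showed, for a fixed $m\in C^p[0,1]$ and errors with a third moment, that the leading term of the IMAE of (1.2) is

$$S_n\int_0^1\psi\{h^pb(t)/S_n\}\,dt. \tag{1.3}$$

Here $S_n=\sigma\|K\|_2(nh)^{-1/2}$, $b=m^{(p)}\int x^pK(x)\,dx/p!$, and $\psi(u)=E|Z+u|$ with $Z$ standard normal. We write $\psi_0=\psi(0)=(2/\pi)^{1/2}$.

How far can (1.3) be lowered by a better estimator? For fixed smooth $m$ the coefficient of $n^{-p/(2p+1)}$ can be made arbitrarily small, by using a kernel whose $p$th moment vanishes and a wide window. This is superefficiency of the kind studied by Brown, Low & Zhao (1997), so the question has to be posed uniformly in $m$. Since $|u|\le\psi(u)\le\psi_0+|u|$, the quantity that controls (1.3) is $\int|m^{(p)}|$. We therefore fix $0<L\le M<\infty$ and take

$$\mathcal M=\Big\{m\in C^p[0,1]:\ \int_0^1|m^{(p)}|\le L,\ \ \sup|m|\le M\Big\}.$$

Let $R_n^{\rm lin}$ and $R_n$ be the infima of $\sup_{\mathcal M}\mathrm{IMAE}$ over linear estimators and over all estimators. The estimators may depend on $L$ and $\sigma$.

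Both risks are known to be of order $n^{-p/(2p+1)}$ under normal errors; see Nemirovski (2000) for the theory of such rates. This contrasts with squared error, for which linear estimators miss the optimal rate on classes of this kind (Donoho & Johnstone, 1998). In density estimation, explicit $L_1$ upper bounds in terms of the $L_1$ norm of a derivative are given by Devroye & Györfi (1985), Devroye (1987) and Holmström & Klemelä (1992). Exact minimax constants are known for $L_2$ loss on ellipsoids (Pinsker, 1980), for the supremum norm on Hölder classes (Korostelev, 1993; Donoho, 1994), and for $L_q$ losses on analytic classes (Guerre & Tsybakov, 1998). We know of no exact constant for the present problem.

Put

$$h_n=\Big(\frac{2\sigma^2}{\pi L^2n}\Big)^{1/(2p+1)},\qquad r_n=Lh_n^p=\psi_0\sigma(nh_n)^{-1/2},$$

$$G_p=\sup\{F(0):\ \|F\|_2\le1,\ \|F^{(p)}\|_\infty\le1\}, \tag{1.4}$$

where $F$ ranges over functions on $\mathbb R$ with $F^{(p-1)}$ Lipschitz. The number $G_p$ is the constant of Korostelev and Donoho. Our main result is

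$$R_n^{\rm lin}\sim G_p\,r_n.$$

The reason is that $m^{(p)}$ may be concentrated near one point. The bias is then paid near that point and the noise everywhere else, so that the two costs add.

Section 2 gives the worst-case IMAE of each kernel estimator. Section 3 contains the lower bound for all linear estimators. Section 4 shows that $R_n$ has a strictly smaller constant and bounds it below for normal errors. We do not determine that constant exactly.

## 2. Asymptotic theory for kernel estimators

Let $e_x(t)=(t-x)^{p-1}/(p-1)!$ for $t>x$, and $e_x(t)=0$ otherwise. If $K\in\mathcal K_p$ is supported in $[-\tau,\tau]$, so is its Peano kernel $P_K(x)=\int Ke_x-e_x(0)$. Taylor's formula gives

$$\int KF-F(0)=\int P_KF^{(p)} \tag{2.1}$$

whenever $F^{(p-1)}$ is absolutely continuous on $[-\tau,\tau]$.

We use (1.2) on $I=[\tau h,1-\tau h]$. As $m^{(p)}$ may concentrate at an end point, we use a narrower window outside $I$. On the left we take window width $h^2$ and a fixed kernel in $\mathcal K_p$ supported in $[0,1]$. On the right we take the reflection of that kernel.

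One inequality underlies both of our lower bounds for linear estimators. For a linear $\hat m$ write

$$\xi(t)=w_0(t)+\sum_iw_i(t)\varepsilon_i,\qquad P(t,x)=\sum_iw_i(t)e_x(t_i)-e_x(t).$$

When $m=\pm Le_x$, the error at $t$ is $\xi(t)\pm LP(t,x)$. Let $\rho(x)$ be the average of the two corresponding values of IMAE. Since $|a+b|+|a-b|=2\max(|a|,|b|)$,

$$\rho(x)\ge\int_0^1\max\{E|\xi(t)|,\ L|P(t,x)|\}\,dt. \tag{2.2}$$

If $\varphi$ is a continuous probability density on $[0,1]$, then $\pm L\int\varphi(z)e_z\,dz\in\mathcal M$. Letting $\varphi$ concentrate at $x$ gives

$$\sup_{\mathcal M}\mathrm{IMAE}(\hat m)\ge\rho(x),\qquad x\in(0,1)\setminus\{t_1,\ldots,t_n\}. \tag{2.3}$$

**Theorem 1**

*Assume (1.1) and that the errors are i.i.d. with mean zero and variance $\sigma^2$. For every $K\in\mathcal K_p$ and $c>0$,*

$$\sup_{\mathcal M}\mathrm{IMAE}\{m_n(\cdot\,;ch_n)\}\sim\big(c^{-1/2}\|K\|_2+c^p\|P_K\|_1\big)r_n.$$

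*Proof.* Let $h=ch_n$. Uniformly for $t\in I$, the weights satisfy $\max_i|w_i|=O\{(nh)^{-1}\}$ and $\sum w_i^2\sim\|K\|_2^2/(nh)$. Lindeberg's theorem and uniform integrability give $E|\xi(t)|\sim\psi_0S_n$ uniformly on $I$. Outside $I$ we have $\sum w_i^2=O\{(nh^2)^{-1}\}$, so that region contributes $O(n^{-1/2})=o(r_n)$ to $\int E|\xi|$. Hence

$$\int_0^1E|\xi(t)|\,dt\sim c^{-1/2}\|K\|_2\,r_n.$$

The mean of the estimator is the kernel applied to the step function $\bar m$ that equals $m(t_i)$ on $[s_{i-1},s_i)$. By Taylor's formula, the members of $\mathcal M$ have uniformly bounded variation. Thus $\|\bar m-m\|_1=O(n^{-1})$ uniformly, and replacing $\bar m$ by $m$ changes the integrated absolute bias by $O(n^{-1})$.

After this replacement the bias at $t\in I$ is $h^p\int P_K(y)m^{(p)}(t+hy)\,dy$, by (2.1). Its absolute value has integral at most $Lh^p\|P_K\|_1$ over $I$. The same argument bounds the contribution from outside $I$ by $O(h^{2p})$. The triangle inequality now gives the upper bound.

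For the lower bound choose $x\in[1/3,2/3]$ that is not a design point. Up to an error of $L_1$ norm $O(n^{-1})$, we have $P(t,x)=h^{p-1}P_K\{(x-t)/h\}$ for $|t-x|\le\tau h$. In (2.2), keep the second term of the maximum on this interval and the first term elsewhere. Then apply (2.3). □

Minimizing over $c$ gives $c=\{\|K\|_2/(2p\|P_K\|_1)\}^{2/(2p+1)}$ and the coefficient

$$A_p(K)=(2p+1)\big\{(\|K\|_2/2p)^{2p}\,\|P_K\|_1\big\}^{1/(2p+1)}.$$

The next lemma is the usual duality of optimal recovery (see Donoho, 1994), in the form that we need.

**Lemma 1**

*We have $G_p=\inf_{\mathcal K_p}(\|K\|_2+\|P_K\|_1)=\inf_{\mathcal K_p}A_p(K)$. The supremum in (1.4) is unchanged if $F$ is restricted to $C_c^\infty(\mathbb R)$.*

*Proof.* The two infima agree because $\mathcal K_p$ is closed under rescaling. They are at least $G_p$ by (2.1).

Fix $K\in\mathcal K_p$. For $\varphi\in C_c^\infty$, the kernel $K+\varphi^{(p)}$ lies in $\mathcal K_p$ and has Peano kernel $P_K+(-1)^p\varphi$. Give $L_2\times L_1$ the sum norm, and let $d$ be the distance from $(K,P_K)$ to the subspace of pairs $(\varphi^{(p)},(-1)^p\varphi)$. The infima are at most $d$. By the Hahn–Banach theorem there are $F$ and $U$ with $\|F\|_2\le1$, $\|U\|_\infty\le1$ and

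$$d=\int KF-\int P_KU,\qquad \int F\varphi^{(p)}=(-1)^p\int U\varphi\quad\text{for all }\varphi.$$

Thus $U=F^{(p)}$, and (2.1) gives $d=F(0)\le G_p$.

Finally, let $F$ be admissible in (1.4). On every unit interval it is within 1 of its Taylor polynomial of degree $p-1$, which therefore has $L_2$ norm at most 2 there. It follows that $F,\ldots,F^{(p-1)}$ are bounded. Multiplication by a smooth cut-off $\chi(\cdot/R)$ consequently raises $\|F^{(p)}\|_\infty$ by only $O(R^{-1})$. Mollifying and normalizing proves the last assertion. □

For $p=1,2$ the extremal functions are known. For $p=1$ take $F_1(x)=(1-|x|)_+$. The case $p=2$ is the control problem of Fuller (1960), used in statistics by Leonov (1997) and Zhao (1997). Let $\lambda=0.24212\ldots$ solve $\lambda+\lambda^{-1}=(3+\sqrt{33})/2$, and put $z=(1+\lambda^2)^{1/2}$. Let $F_2$ be the even function that vanishes for $x\ge2z/(1-\lambda)$ and satisfies

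$$F_2(x)=\begin{cases}1-x^2/2,&0\le x\le z,\\ (2z-x)^2/2-\lambda^2,&z\le x\le2z,\end{cases}\qquad F_2(2z+\lambda x)=-\lambda^2F_2(x)\quad(x\ge0).$$

This is a quadratic spline with infinitely many changes of sign. We include a short verification of its optimality.

**Corollary 1**

*For $p=1,2$, a kernel $K\in\mathcal K_p$ has $A_p(K)=G_p$ if and only if it is a rescaling of $F_p/\int F_p$. Moreover*

$$G_1=(3/2)^{1/3},\qquad G_2=\Big\{\frac{15(1-\lambda^5)}{z(23-14\lambda^2+23\lambda^4)}\Big\}^{2/5}.$$

*Proof.* Put $K=F_p/\int F_p$. We first show that $P_KF_p^{(p)}=-|P_K|$ almost everywhere. For $p=1$ this is immediate.

For $p=2$, let $H(x)=\int_x^\infty(y-x)F_2(y)\,dy$, so that $P_K(x)=H(|x|)/\int F_2$. We have $H''=F_2$ and $H(2z+\lambda x)=-\lambda^4H(x)$ for $x\ge0$. Integrating $H''$ over $[0,2z]$ gives

$$\beta:=-H'(0)=\int_0^\infty F_2=\frac{z(1-\lambda^2)}{1+\lambda^3}>0,\qquad H'(2z)=\lambda^3\beta.$$

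Taylor's formula at $0$ and at $2z$ gives

$$H(z)=H(0)-z\beta+\frac{z^2}2-\frac{z^4}{24}=-\lambda^4H(0)-z\lambda^3\beta-\frac{\lambda^2z^2}2+\frac{z^4}{24}.$$

Eliminate $H(0)$ and put $\nu=\lambda+\lambda^{-1}$. Since $\nu^2=3\nu+6$,

$$(1+\lambda^4)H(z)=z^2\lambda^2(1-\lambda^2)\Big(\frac{\nu^2}{24}-\frac12-\frac1{\nu-1}\Big)=0.$$

Let $z'\in(z,2z)$ be the first positive zero of $F_2$. Then $H$ is convex on $[0,z']$ and concave on $[z',2z]$. As $H'(z)=z-z^3/6-\beta<0$, we have $H>0$ on $[0,z)$. Hence $H(2z)<0<H'(2z)$. Concavity gives $H<0$ on $[z',2z]$, and convexity then gives $H\le0$ on $[z,z']$. So $HF_2''=-|H|$ on $[0,2z]$, and by self-similarity on $[0,\infty)$.

This sign relation is preserved if $F_p$ is replaced by $F=c^pF_p(\cdot/c)$. Choose $c$ so that $\|F\|_2=1$. With $K=F/\int F$, (2.1) becomes $F(0)=\|K\|_2+\|P_K\|_1$, and by lemma 1 both sides equal $G_p$. Thus $G_p=\|F_p\|_2^{-2p/(2p+1)}$. The stated values follow from $\|F_1\|_2^2=2/3$ and

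$$(1-\lambda^5)\|F_2\|_2^2=2\int_0^{2z}F_2^2=z(23-14\lambda^2+23\lambda^4)/15.$$

Any other optimal kernel can be rescaled so that $\|K\|_2+\|P_K\|_1=F(0)$. Then (2.1) forces $\int KF=\|K\|_2$, so $K$ is proportional to $F$. □

Table 1 compares three familiar kernels, for which $\|P_K\|_1=\int|x|^pK(x)\,dx/p!$. Kernel efficiencies of the same form arise in pointwise estimation over Hölder classes (Armstrong & Kolesár, 2020).

Table 1. *Values of $A_p(K)$ and of their infimum $G_p$*

| $p$ | Triangular | Bartlett | Biweight | $G_p$ |
|---|---|---|---|---|
| 1 | 1.1447 | 1.1495 | 1.1464 | 1.1447 |
| 2 | 0.8532 | 0.8484 | 0.8504 | 0.8440 |

## 3. Asymptotic theory for linear estimators

A general linear estimator need not be asymptotically normal. The following lemma avoids this difficulty by placing the condition of small weights on a test vector.

**Lemma 2**

*Let $\xi=w_0+\sum_{i=1}^nw_i\varepsilon_i$ with arbitrary real coefficients.*

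*(i) There is a constant $C_0$, depending only on the error law, such that $|w_0|+(\sum_{i\ge1}w_i^2)^{1/2}\le C_0E|\xi|$.*

*(ii) For each $\kappa>1$ there is an $\eta>0$, depending only on $\kappa$ and the error law, such that*

$$\psi_0\sigma\sum_{i\ge1} w_iv_i\le\kappa E|\xi|\qquad\text{whenever }\ \sum v_i^2=1,\ \ \max|v_i|\le\eta.$$

*Proof.* Clearly $|w_0|\le E|\xi|$. Let the $\varepsilon_i'$ be independent copies of the errors and the $\delta_i$ independent random signs. Symmetrization and Jensen's inequality give

$$2E|\xi|\ge E\Big|\sum w_i(\varepsilon_i-\varepsilon_i')\Big|\ge E|\varepsilon_1-\varepsilon_1'|\;E\Big|\sum w_i\delta_i\Big|.$$

Khinchine's inequality completes (i).

For (ii) take $\sigma=1$. Put $V=\sum v_i\varepsilon_i$, $V_i=V-v_i\varepsilon_i$ and $g(x)=\tanh(kx)$. Since $E\varepsilon_ig(V_i)=0$,

$$E\varepsilon_ig(V)=v_i\,E\Big\{\varepsilon_i^2\int_0^1g'(V_i+uv_i\varepsilon_i)\,du\Big\}=v_i\{Eg'(Z)+o(1)\}$$

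as $\eta\to0$, uniformly in $n$, $v$ and $i$. This follows from the central limit theorem for $V_i$ and dominated convergence, because $g'$ is bounded and Lipschitz. Also $Eg(V)=o(1)$. By (i) and the Cauchy–Schwarz inequality,

$$E|\xi|\ge E\xi g(V)\ge Eg'(Z)\sum w_iv_i-o(1)E|\xi|.$$

Finally, $Eg'(Z)=EZg(Z)\to\psi_0$ as $k\to\infty$. □

**Theorem 2**

*Under the conditions of theorem 1, for every $p\ge1$,*

$$R_n^{\rm lin}\sim G_p\,L^{1/(2p+1)}\Big(\frac{2\sigma^2}{\pi n}\Big)^{p/(2p+1)}=G_pr_n.$$

*Moreover, for every sequence of linear estimators $\hat m_n$ and every $G<G_p$, there is a spline $m=\pm Le_x$, not depending on $n$, for which $\limsup r_n^{-1}\mathrm{IMAE}(\hat m_n)\ge G$.*

*Proof.* The upper bound follows from theorem 1 and lemma 1.

Let $0<G<G_p$. By lemma 1 there is a smooth $F$, supported in some interval $[-\tau,\tau]$, with $F(0)=G$, $\|F\|_2<1$ and $\|F^{(p)}\|_\infty\le1$. Put $h=h_n$ and $I=[\tau h,1-\tau h]$. Given a linear estimator and $t\in I$, write $y_i=(t_i-t)/h$ and

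$$a(t)=\frac{E|\xi(t)|}{r_n},\qquad Q_t(y)=h^{1-p}P(t,t+hy)=\sum_iw_i(t)e_y(y_i)-e_y(0).$$

Integrals and suprema of $Q_t$ are taken over $[-\tau,\tau]$. Everything below holds for $n\ge n_0$, where $n_0$ and the constants depend neither on $t$ nor on the estimator.

We begin with a bound at each $t$. Since $F=\int F^{(p)}(y)e_y\,dy$,

$$G=\sum_iw_i(t)F(y_i)-\int Q_tF^{(p)}.$$

By (1.1), $\sum F(y_i)^2\sim nh\|F\|_2^2$ uniformly in $t$. Apply lemma 2(ii) with $v_i$ proportional to $F(y_i)$ and $1<\kappa<1/\|F\|_2$. Since $r_n=\psi_0\sigma(nh)^{-1/2}$, this gives $\sum w_i(t)F(y_i)\le a(t)$. Therefore

$$a(t)+\int|Q_t|\ge G. \tag{3.1}$$

Next we show that, for a constant $D$,

$$\min\{a(t),G\}+\int\min(|Q_t|,D)\ge G. \tag{3.2}$$

We may suppose that $a(t)\le G$. Lemma 2(i) then gives $\sum w_i(t)^2=O\{(nh)^{-1}\}$. Only $O(nh)$ indices have $|y_i|\le\tau$, so the sum of $|w_i(t)|$ over them is bounded. Indices with $y_i<-\tau$ contribute nothing to $Q_t$, and those with $y_i>\tau$ contribute a polynomial of degree less than $p$. Thus $Q_t$ is such a polynomial plus a uniformly bounded function. By the equivalence of norms on these polynomials,

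$$N_t:=\sup|Q_t|\le C_1\Big(1+\int|Q_t|\Big).$$

Take $D=C_1(1+G)$. If $N_t\le D$, then (3.2) is (3.1). Otherwise

$$\int\min(|Q_t|,D)\ge\frac D{N_t}\int|Q_t|\ge\frac D{C_1}-\frac D{N_t}\ge G.$$

This proves (3.2).

We now average over the position of the knot. By (2.2), $\rho(x)/r_n$ is at least

$$\tilde\rho_n(x)=\int_{t\in I,\ |t-x|>\tau h}\min\{a(t),G\}\,dt+\frac1h\int_{t\in I,\ |t-x|\le\tau h}\min\Big\{\Big|Q_t\Big(\frac{x-t}h\Big)\Big|,D\Big\}\,dt.$$

Fubini's theorem and (3.2) give

$$\int_0^1\tilde\rho_n(x)\,dx=\int_I\Big[(1-2\tau h)\min\{a(t),G\}+\int\min(|Q_t|,D)\Big]dt\ge(1-2\tau h)^2G.$$

With (2.3), this shows that $\liminf R_n^{\rm lin}/r_n\ge G$, and the first assertion follows.

Also $0\le\tilde\rho_n\le G+2\tau D$, so Fatou's lemma gives $\int_0^1\limsup_n\tilde\rho_n\ge G$. Hence $\limsup_n\tilde\rho_n(x)\ge G$ for some $x\in(0,1)$. One of the two functions $\pm Le_x$ then satisfies the second assertion. □

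For $p=2$ the theorem reads

$$R_n^{\rm lin}\sim0.7045\ldots\times L^{1/5}(\sigma^2/n)^{2/5},$$

while the Bartlett kernel gives the coefficient 0.7082. By the second assertion, no sequence of linear estimators improves on the smaller coefficient even for all fixed broken lines $\pm L(t-x)_+$.

A constant window remains sufficient when the design is uneven.

**Corollary 2**

*Replace (1.1) by $\max_i|n(s_i-s_{i-1})f(t_i)-1|\to0$, where $f$ is a continuous positive density on $[0,1]$. Then theorems 1 and 2 hold with $\sigma$ replaced by $\sigma\int_0^1f^{-1/2}$ in the formulae for $h_n$, $r_n$ and the risk.*

*Proof.* Let $q=f^{-1/2}/\int f^{-1/2}$. In the proof of theorem 1 the bias bounds are unchanged. The limit of $E|\xi(t)|/r_n$ acquires the factor $q(t)$, whose integral is 1.

In the proof of theorem 2, $\sum F(y_i)^2\sim nhf(t)\|F\|_2^2$, so (3.1) and (3.2) hold with $a(t)/q(t)$ in place of $a(t)$. Use $\min\{a(t),Gq(t)\}$ in $\tilde\rho_n$ and integrate against $q(x)\,dx$. Since $q(x)/q(t)\to1$ uniformly for $|x-t|\le\tau h$, the integral is at least $G-o(1)$. The rest is unchanged. □

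## 4. Asymptotic theory for non-linear estimators

We return to (1.1). Let

$$g_p=(2p+1)^{1/(4p+2)}\Big\{\frac p{\pi(p+1)}\Big\}^{p/(2p+1)},$$

which is the square root of Pinsker's constant. The lower bound below uses the prior of Pinsker (1980). The upper bound borrows soft thresholding from Donoho & Johnstone (1998), and the pointwise comparison of windows from Lepski, Mammen & Spokoiny (1997).

**Theorem 3**

*Assume the conditions of theorem 1.*

*(i) For every $p\ge1$, $\limsup R_n/r_n<G_p$. For $p=2$, $\limsup R_n/r_n\le0.796$.*

*(ii) If the errors are normal, then $\liminf R_n/r_n\ge g_p$.*

*Proof.* (i) Fix $K\in\mathcal K_p$, $0<\delta<1$, $\theta>0$ and $h=ch_n$. Let $T(x)=\operatorname{sgn}(x)(|x|-\theta)_+$. On $I$ put

$$\tilde m(t)=m_n(t;h)+\delta S_n\,T\Big\{\frac{m_n(t;h/2)-m_n(t;h)}{S_n}\Big\},$$

and elsewhere use the boundary estimator of section 2, which contributes $o(r_n)$.

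Let $S_nu$ and $S_nu'$ be the biases of $m_n(t;h)$ and $m_n(t;h/2)$. Their centred versions, divided by $S_n$, converge in law to a normal pair $(Z,Z+W)$ with variances 1 and 2. The second moments are bounded, so expectations converge uniformly over 1-Lipschitz functions and over $t\in I$. As $T$ is 1-Lipschitz,

$$E|\tilde m(t)-m(t)|\le S_n\{\Theta(u)+\delta|u'|+o(1)\},\qquad\Theta(u)=E|u+Z+\delta T(W-u)|, \tag{4.1}$$

uniformly in $t$ and $m$. The function $\Theta$ is even.

Put $\gamma=E|T(W)|$ and $\omega^2=\operatorname{var}(Z+\delta W)$. For $u\ge0$ we have $|T(W-u)-T(W)+u/2|\le u/2$. We also have $|T(x)-x|\le\theta$. These facts give, respectively,

$$\Theta(u)-(1-\delta)u\le\psi\{(1-\delta/2)u\}-(1-3\delta/2)u+\delta\gamma, \tag{4.2}$$

$$\Theta(u)-(1-\delta)u\le\omega\psi\{(1-\delta)u/\omega\}-(1-\delta)u+\delta\theta. \tag{4.3}$$

The right side of (4.2) is convex and equals $\psi_0+\delta\gamma$ at zero. The right side of (4.3) is decreasing. Suppose that both are at most $\psi_0+\delta\gamma$ at some $u_0>0$. Using (4.2) on $[0,u_0]$ and (4.3) beyond, we obtain

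$$\Theta(u)\le\psi_0+\delta\gamma+(1-\delta)|u|\qquad\text{for all }u.$$

Integrate (4.1), use the bias bounds in the proof of theorem 1, and minimize over $c$. The result is

$$\limsup R_n/r_n\le A_p(K)\big\{(1+\delta\gamma/\psi_0)^{2p}(1-\delta+2^{-p}\delta)\big\}^{1/(2p+1)}. \tag{4.4}$$

For every $K$ the standard deviation of $W$ is below 3. We can therefore choose $\theta$, independently of $K$, so that $2p\gamma/\psi_0\le1/4$. As $\delta\to0$, the right sides of (4.2) and (4.3) at $u_0=1$ tend to $\psi(1)-1<\psi_0$, uniformly in $K$. Hence (4.4) holds for some $\delta>0$ not depending on $K$, and the expression in braces is at most $\exp(-\delta/4)$. Taking the infimum over $K$ proves the strict inequality.

For $p=2$ use the Bartlett kernel, for which $\operatorname{cov}(Z,W)=3/16$ and $\operatorname{var}W=5/8$. Take $\delta=0.4$, $\theta=1.5$ and $u_0=1.8$. Then $\omega^2=5/4$ and $0.017<\gamma<0.018$. The right sides of (4.2) and (4.3) are below 0.795 and 0.800, whereas $\psi_0+\delta\gamma>0.804$. So (4.4) applies, and its right side is less than $0.8484\times1.0091^{4/5}\times0.7^{1/5}<0.796$.

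(ii) Fix $0<L'<L$, and choose integers $N$ with

$$(2\pi N)^{2p+1}\sim\frac{\pi^2(p+1)(2p+1)}{2p}\,\frac{L'^2n}{\sigma^2}.$$

With independent standard normal $Z_k,Z_k'$, consider the prior

$$m(t)=\sqrt2\sum_{k=1}^{N-1}\beta_k(Z_k\cos2\pi kt+Z_k'\sin2\pi kt),\qquad\beta_k^2=\frac{\sigma^2}n\{(N/k)^p-1\}.$$

The variance of $m^{(p)}(t)$ does not depend on $t$ and tends to $\pi L'^2/2$. Hence $E\int|m^{(p)}|\to L'$. As a function of the normal variables, $\int|m^{(p)}|$ has Lipschitz constant at most $\max_k\beta_k(2\pi k)^p=O(N^{-1/2})$, so its variance tends to zero by the Gaussian Poincaré inequality. Periodic functions with mean zero satisfy $\sup|m|\le\int|m^{(p)}|$. It follows that $\Pr(m\in\mathcal M)\to1$.

If $\varphi$ is a trigonometric polynomial of degree less than $N$, then $\int|(\varphi^2)'|\le4\pi N\int\varphi^2$. Since $N=o(n)$, (1.1) gives $\sum\varphi(t_i)^2\le n\{1+o(1)\}\int\varphi^2$ uniformly. The information matrix for the Fourier coefficients is thus at most $n\sigma^{-2}\{1+o(1)\}$ times the identity. Consequently the posterior law of each $m(t)$ is normal, with variance at least

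$$v_n=2\sum_{k<N}\big[\beta_k^{-2}+n\sigma^{-2}\{1+o(1)\}\big]^{-1}\sim\frac{2p\,\sigma^2N}{(p+1)n}.$$

For any estimator and any $D>0$, the posterior mean of $\min\{|\hat m(t)-m(t)|,Dv_n^{1/2}\}$ is therefore at least $v_n^{1/2}E\min(|Z|,D)$. Integrating over $t$ and over the data gives

$$R_n\ge v_n^{1/2}\{E\min(|Z|,D)-D\Pr(m\notin\mathcal M)\}.$$

Finally, $\psi_0v_n^{1/2}\sim g_p(L'/L)^{1/(2p+1)}r_n$. Let $n\to\infty$, then $D\to\infty$ and $L'\to L$. □

For $p=2$ we have $g_2=0.6318\ldots$. With normal errors, every limit point of $R_n/R_n^{\rm lin}$ therefore lies between 0.748 and 0.944.

The possible gain disappears as $p\to\infty$. To see this, fix $\eta>0$ and let $K$ have a smooth even Fourier transform $\hat K$ with $0\le\hat K\le1$, equal to 1 on $[-1-\eta,1+\eta]$ and supported in $[-1-2\eta,1+2\eta]$. For $F\in C_c^\infty$, (2.1) holds with $P_K$ replaced by the function $P$ whose transform is $(\hat K(s)-1)/(-is)^p$. Now $\|P\|_1\le C(\|\hat P\|_2+\|\hat P'\|_2)\to0$ as $p\to\infty$, while $\|K\|_2^2\le(1+2\eta)/\pi$. Hence $\limsup_p G_p\le\pi^{-1/2}=\lim_p g_p$. Since $g_p\le G_p$ by theorem 3, we conclude that $g_p/G_p\to1$.
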